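# A sharp threshold for the limit trajectories of explicit continuation methods with L-BFGS updating formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which trajectory the explicit continuation method with the L-BFGS updating formula (Eptctr) follows as its time step tends to zero. We show that there may be none, and we find the exact threshold. Let the method start on the floor of a curved valley of a smooth function, in any dimension $n\ge2$, and let $\kappa$ be the condition number of the reduced Hessian there. For $2<\kappa<\kappa_*=(9+3\sqrt{17})/4\approx5.34$, the iterates converge for a short time to the solution of an averaged differential equation. For every $\kappa>\kappa_*$, they have no limit: different sequences of step sizes leave the starting point in different directions. We also give the sharp bound, asymptotic to $3\kappa/8$, on the initial rate of descent relative to the gradient flow. The same threshold holds for standard L-BFGS with one stored pair. Finally, for a strongly convex piecewise quadratic function, the limit fails to exist from an open set of starting points.

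## 1 Introduction

We study a method for the problem

$$\min_x f(x)\quad\text{subject to}\quad Ax=b. \tag{1}$$

A continuation method solves (1) by following the solution of an ordinary differential equation (ODE) to an equilibrium. Luo, Lv and Sun [9] follow the projected gradient flow with a scheme that solves a linear system at each step. To avoid these systems, Luo, Lv and Xiao [10] introduced the explicit method Eptctr. They derive it from the flow $\dot x=-PH(x)P\nabla f(x)$, where $P$ projects onto the null space of $A$, and they replace $H(x)$ by

$$H(s,y)=I-\frac{ys^T+sy^T}{y^Ts}+2\frac{y^Ty}{(y^Ts)^2}\,ss^T. \tag{2}$$

Here $s$ is the previous step and $y$ is the change of the projected gradient. Up to a scalar factor, (2) is the self-scaling memoryless BFGS matrix [8, 14, 15]. It is proved in [10] that $\liminf\|P\nabla f(x_k)\|=0$. The same matrix is used in [11, 12], with a switch to the Hessian on ill-conditioned problems.

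However, the matrix (2) is not a function of $x$. It depends on the direction of the previous step, however short that step is. It is therefore natural to ask whether the method follows any trajectory when the step tends to zero. We answer this question for starting points on the floor of a curved valley (Assumption 1). The answer involves

$$\kappa_*=\frac{9+3\sqrt{17}}4,\qquad v(\kappa)=\frac{3\kappa+5+\sqrt{(\kappa-1)(9\kappa+7)}}{16}. \tag{3}$$

For $\kappa<2$, an elementary contraction argument gives the Newton flow. Our main results concern $\kappa>2$, where the Newton direction is unstable. A limit trajectory still exists for $\kappa<\kappa_*$ (Theorem 1), and none exists for $\kappa>\kappa_*$ (Theorem 2). Every subsequential limit initially descends between $1$ and $v(\kappa)$ times as fast as the gradient flow (Theorem 3). For Rosenbrock's function started at the origin, the attained ratios are dense in $[1,v(100)]$, where $v(100)\approx37.79$.

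The closest earlier analysis is that of Asl and Overton [2, 3]. They reduce the directions of memoryless BFGS on a nonsmooth function, under a line search, to a scalar recurrence with alternating signs. Small-step limits are known to exist for other methods with memory, such as Adam [13]. Two-cycles, their averages and their loss of symmetry have been studied for first-order methods at the edge of stability [4, 5, 7]. The threshold found here does not involve the step size. The general principle that the invariant measures of fast variables govern a slow motion is developed by Artstein and Vigodner [1]. To our knowledge, the threshold $\kappa_*$, the nonexistence of the limit and the bound $v(\kappa)$ are new.

Section 2 derives the map that governs the search directions and finds the periodic orbits that we need. Section 3 proves the main theorems. Section 4 gives two examples, and Section 5 concludes.

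## 2 The explicit continuation method with vanishing time steps

In this section, we first separate the motion of the direction from that of the iterate. Then we compute the direction map at a valley point and study its periodic orbits.

### 2.1 The method and its limit curves

Let the columns of $U$ be an orthonormal basis of the null space of $A$. From a feasible point $x_0$, Eptctr coincides with the same method applied to the unconstrained function $f(x_0+U\,\cdot\,)$. We therefore omit the constraints and let $n\ge2$ be the dimension of the null space. We write $g=\nabla f$ and $B=\nabla^2f$.

With a constant time step $\Delta t$ and $h=\Delta t/(1+\Delta t)$, the method is

$$x_{k+1}=x_k+hd_k,\qquad d_0=-g(x_0),\qquad d_{k+1}=-H(s_k,y_k)\,g(x_{k+1}), \tag{4}$$

where $s_k=x_{k+1}-x_k$ and $y_k=g(x_{k+1})-g(x_k)$. The adaptive time steps of [10] are treated in Remark 1. Eptctr resets $H$ to $I$ when $|s^Ty|\le\theta\|s\|^2$. We work only in regions where $g\neq0$ and the eigenvalues of $B$ exceed $\theta$, so this never happens.

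The eigenvalues of $H$ exceed $1/2$ [10, Lemma 1], and $H$ is unchanged when $s$ or $y$ is rescaled. Let $\bar B_k$ be the mean of $B$ over the segment $[x_k,x_{k+1}]$. Then $d_{k+1}=\Phi(d_k;\bar B_k,g(x_{k+1}))$, where

$$\Phi(d;B,g)=\mu d-(g+\alpha Bd),\qquad \alpha=-\frac{g^Td}{d^TBd},\qquad \mu=\frac{2\alpha\|Bd\|^2+g^TBd}{d^TBd}. \tag{5}$$

The vector $g+\alpha Bd$ is orthogonal to $d$. The map $\Phi$ is smooth and depends on $d$ only through the line $\mathbb Rd$. Put $\Phi_x=\Phi(\,\cdot\,;B(x),g(x))$. For $f\in C^3$, we have locally uniformly

$$d_{k+1}=\Phi_{x_k}(d_k)+O(h). \tag{6}$$

Let $x^h$ be the piecewise linear curve with $x^h(kh)=x_k$. These curves are uniformly Lipschitz on some interval $[0,T_0]$. A *limit curve* is their uniform limit on $[0,T_0]$ along a sequence $h\to0$. By the Arzelà–Ascoli theorem, every sequence $h\to0$ has a subsequence that gives a limit curve.

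We first record the well-conditioned case. The splitting in its proof is of the kind used for self-scaling updates in [14].

**Proposition 1.** *Let $f\in C^3$, and let $x(t)$, $0\le t\le T$, solve*

$$\dot x=-\frac{g^Tg}{g^TB^{-1}g}\,B^{-1}g,\qquad x(0)=x_0. \tag{7}$$

*If the condition number of $B$ is less than $2$ along this curve, then $x^h=x+O(h)$ on $[0,T]$.*

**Proof.** Put $w=-B^{-1}g$ and $\rho=\|Bd\|^2/d^TBd$. Let $\Pi$ be the $B$-orthogonal projection with kernel $\mathbb Rd$, and let $z=\Pi w=w-\alpha d$. From (5), $\Phi(d)=\rho\alpha d+\Pi Bz$. Hence

$$w-\Phi(d)/\rho=\Pi(I-B/\rho)z.$$

The number $\rho$ lies between the extreme eigenvalues of $B$. Thus $\|I-B/\rho\|_B\le\gamma<1$ in a compact neighbourhood of the curve.

Let $\delta_k$ be the $B(x_k)$-distance from $w(x_k)$ to $\mathbb Rd_k$. By (6), $\delta_{k+1}\le\gamma\delta_k+O(h)$ and $d_{k+1}=\Phi_{x_k}(w(x_k))+O(\delta_k+h)$. Since $\Phi_x(w(x))$ is the right-hand side of (7), Gronwall's inequality gives the result. ∎

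### 2.2 The direction map at a valley point

**Assumption 1.** The function $f$ is $C^3$ near $x_0$. The matrix $B(x_0)$ has eigenvalues $\theta<\lambda_1\le\dots\le\lambda_{n-1}<\lambda_n$ with orthonormal eigenvectors $e_1,\dots,e_n$. The gradient $g(x_0)$ is a nonzero multiple of $e_1$, and

$$\tau=\nabla^3f(x_0)[e_1,e_1,e_n]\ne0.$$

Thus $x_0$ lies on the floor of a valley, and the valley bends in the stiffest direction. We put

$$\kappa=\lambda_n/\lambda_1,\qquad \beta=\kappa-1,\qquad \beta_i=\lambda_i/\lambda_1-1.$$

Rescaling $f$ and $x$ only rescales $h$ in (4). In the proofs we may therefore take $x_0=0$, $\lambda_1=1$ and $g(0)=-e_1$.

We describe the line $\mathbb Rd$ by the vector $\xi\in\mathbb R^{n-1}$ with entries $\sqrt{\lambda_i}\,e_i^Td/e_1^Td$, $2\le i\le n$. We write $\xi=(\xi^\perp,u)$, where $u$ is the last entry. Put

$$\Lambda=\operatorname{diag}(\beta_2,\dots,\beta_n),\qquad N=1+\|\xi\|^2,\qquad Q=\xi^T\Lambda\xi.$$

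If $e_1^Td=1$, then $d^TB(0)d=N$ and $\|B(0)d\|^2=N+Q$. Substituting into (5), we find that $V(\xi)=\Phi_0(d)$ has first component $D(\xi)$ and line coordinates $F(\xi)$, where

$$D(\xi)=1+\frac{2Q}{N^2},\qquad F(\xi)=\frac{(2QI-N\Lambda)\xi}{N^2+2Q}. \tag{8}$$

Since $H\succ I/2$, we have $e_1^Td_k\ge1/4$ after decreasing $T_0$. The coordinates $\xi_k=(\xi_k^\perp,u_k)$ of $d_k$ are therefore bounded and continuous in $h$. For $kh\le T_0$, equation (6) gives

$$\xi_0=0,\qquad \xi_{k+1}=F(\xi_k)+O((k+1)h),\qquad d_{k+1}=V(\xi_k)+O((k+1)h). \tag{9}$$

The map $F$ is odd, and it preserves the axis $\xi^\perp=0$. Define

$$m(u,\gamma)=\frac{2\beta u^2-(1+u^2)\gamma}{(1+u^2)^2+2\beta u^2},\qquad G(u)=-m(u,\beta)\,u=\frac{\beta u(1-u^2)}{(1+u^2)^2+2\beta u^2}. \tag{10}$$

Then $F(0,u)=(0,-G(u))$. The Jacobian of $F$ at $(0,u)$ is diagonal, with entries $m(u,\beta_i)$ for $2\le i<n$ and last entry $-G'(u)$. Moreover,

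$$V(0,u)=D(0,u)\,e_1-\kappa^{-1/2}W(u)\,e_n,\qquad W(u)=\frac{\beta u(1-u^2)}{(1+u^2)^2}. \tag{11}$$

### 2.3 The periodic orbits of the direction map

Let $r_*=(5-\sqrt{17})/4$ be the smaller root of $1-5r+2r^2$. Then

$$\beta_*:=\kappa_*-1=\frac1{r_*}-r_*=\frac{(1+r_*)^2}{1-3r_*}.$$

**Lemma 1.** *Let $\beta>1$.*

*(i) The function $G$ increases on $[0,c]$ and decreases on $[c,1]$, where $1/c-c=\sqrt{2\beta+4}$. Its maximum on $[0,1]$ is $M=\beta/\sqrt{8\beta+16}$. It has a unique fixed point $p\in(0,1)$, and $D(0,p)=v(\kappa)$.*

*(ii) If $\beta<\beta_*$, then $|G'(p)|<1$ and every orbit in $(0,1)$ converges to $p$.*

*(iii) If $\beta>\beta_*$, then $G'(p)<-1$ and $G$ has exactly one two-cycle in $(0,1)$. Its points satisfy $a<p<a'$, and $r=aa'$ and $w=a+a'$ satisfy*

$$\beta=1/r-r,\qquad w^2=(1-r)^2(1+2r). \tag{12}$$

*(iv) If $\beta>\beta_*$, then $W(G(u))>W(u)$ for $p<u<1$.*

**Proof.** With $z=1/u-u$, we have

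$$G(u)=\frac{\beta z}{z^2+2\beta+4}. \tag{13}$$

This gives $c$ and $M$. The ratio $G(u)/u$ decreases from $\beta$ to $0$ on $(0,1)$, so there is a unique fixed point. It satisfies

$$\beta=\frac{(1+p^2)^2}{1-3p^2}. \tag{14}$$

Hence $p^2<1/3$, $p$ increases with $\beta$, and $D(0,p)=(1-p^2)/(1-3p^2)$. Eliminating $p$ gives $8D^2-(8+3\beta)D+2+\beta=0$. The root greater than $1$ is $v(\kappa)$, which proves (i).

Differentiating (13) and using (14), we obtain

$$G'(p)=\frac{2(1-3p^2)}{1+p^2}-\frac{1+p^2}{1-p^2}.$$

This expression decreases from $1$ as $p$ increases. It equals $-1$ when $p^2=r_*$, that is, when $\beta=\beta_*$.

Let $a\neq a'$ lie in $(0,1)$. Clear the denominators in $G(a)=a'$ and $G(a')=a$, and then add and subtract. This gives the equivalent equations

$$(\beta+r)(w^2-3r)=\beta-1-2\kappa r,\qquad (\beta+r)(w^2-r)=\beta+1-2\kappa r,$$

which reduce to (12). From (12), $w<1$ and $w^2-4r=(1+r)(1-5r+2r^2)$. Therefore a two-cycle exists exactly when $r<r_*$, that is, when $\beta>\beta_*$, and it is unique. The sign of $G(u)-u$ gives $a<p<a'$. This proves (iii).

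If $\beta<\beta_*$, then $M<1$, so $G$ maps $(0,1)$ into itself. Coppel's theorem [6] states that, for a continuous self-map of a compact interval without two-cycles, every orbit converges to a fixed point. We apply it on $[0,1]$. An orbit in $(0,1)$ cannot converge to $0$, because $G(u)>u$ near $0$. This proves (ii).

For (iv), write $u=\tan\phi$ and $G(u)=\tan\phi'$, where $0<\phi'<\phi<\pi/4$. Since $W(u)=(\beta/4)\sin4\phi$, the claim is equivalent to $\phi+\phi'>\pi/4$. This means $G(u)>(1-u)/(1+u)$, which simplifies to $u+1/u<\beta$. The last inequality holds because $u>p>\sqrt{r_*}>0.4$ and $\beta>4$. ∎

The function $m(p,\cdot)$ is affine, with $0<m(p,0)<1$ and $m(p,\beta)=-1$. Consequently,

$$|m(p,\beta_i)|<1,\qquad 2\le i<n. \tag{15}$$

Let $\mathcal L:[0,M]\to[0,c]$ and $\mathcal R:[0,M]\to[c,1]$ be the two inverse branches of $G$. For $\beta>\beta_*$ we have $c<p<M$, and hence $\mathcal L^j\to0$ uniformly.

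Let $\zeta<M$ have an orbit $\zeta_j=G^j(\zeta)$ in $(0,1)$ with an even period $\ell$, which need not be minimal. We call $\zeta$ *admissible* if $G^\ell(u)-u$ changes sign at $\zeta$ and

$$\Big|\prod_{j=0}^{\ell-1}m(\zeta_j,\beta_i)\Big|<1,\qquad 2\le i<n. \tag{16}$$

By (11), the means of $V$ over the orbits of $\pm(0,\zeta)$ under $F$ are

$$\bar V_\pm=\bar De_1\mp\kappa^{-1/2}\bar We_n,\qquad \bar D=\frac1\ell\sum_{j=0}^{\ell-1}D(0,\zeta_j),\qquad \bar W=\frac1\ell\sum_{j=0}^{\ell-1}(-1)^jW(\zeta_j). \tag{17}$$

For $\beta>\beta_*$, the point $p$ is admissible with $\ell=2$ and $\bar W=0$. The next lemma gives an orbit that drifts sideways, whatever the intermediate eigenvalues are.

**Lemma 2.** *If $\beta>\beta_*$, there is an admissible point $\zeta$ with $\bar W>0$. If also $\beta\le5$, we can take $\zeta=a$, and $G^2$ maps every sufficiently short closed interval centred at $a$ into its interior.*

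**Proof.** It suffices to find an admissible orbit with $\zeta_j>p$ for all odd $j$. Indeed, Lemma 1(iv) then gives $W(\zeta_{j+1})>W(\zeta_j)$ for odd $j$, so that $\bar W>0$.

(i) *The case $\beta\le8.5$.* Take $\zeta=a$. The function $G^2(u)-u$ is positive near $0$ and negative just to the left of $p$. Its only zero in $(0,p)$ is $a$, so it changes there from positive to negative.

The quadratic $P(\gamma)=m(a,\gamma)m(a',\gamma)$ is convex, with $0<P(0)<1$ and $P(\beta)=1$. Thus $P<1$ on $[0,\beta)$. Its roots are $2\beta a^2/(1+a^2)$ and $2\beta a'^2/(1+a'^2)$. From these roots, $P(\beta)=1$ and (12), we obtain

$$-\min P=\frac{(a'^2-a^2)^2}{(1-a^4)(1-a'^4)}=\frac{w^2(w^2-4r)}{((1+r)^2-w^2)((1-r)^2+w^2)}=\frac{(1+2r)(1-5r+2r^2)}{4r(1+2r-r^2)}.$$

This is less than $1$ exactly when $1-7r-16r^2+8r^3<0$. The cubic decreases on $[0,1]$ and is negative at $0.116$. Since $\beta\le8.5$ gives $r>0.116$, condition (16) holds.

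If $\beta\le5$, then $r>0.19$ and $w<0.96$. The polynomial $u^2-wu+r$ is therefore positive at $0.27$. Since $a'>0.4$, we get $a>0.27$. Hence $(1/a-a)^2<12<2\beta+4$, which means $a>c$. Thus $G^2$ is increasing near $a$, and the sign of $G^2(u)-u$ gives the last assertion of the lemma.

(ii) *The case $\beta>8.5$.* Put $q=\mathcal L(p)$. We first show that $\mathcal R(q)<M$. This is clear if $M\ge1$. Otherwise $0.86<M^2<1$, and (13) gives $\beta G(M)\le4M(1-M^2)$. Using (14), we obtain

$$\beta^2G(M)^2<16\cdot0.86\cdot0.14^2<0.27<p^2=G(q)^2\le\beta^2q^2.$$

Thus $G(M)<q$, as required.

It follows that $\mathcal L\mathcal R$ maps $[q,p]$ into $[q,c)$. Its fixed point must be $a$, so $a<c$. The increasing map $\mathcal R^2:[q,p]\to(c,p]$ therefore has no fixed point other than $p$. Hence $\mathcal R^{2j}\to p$ uniformly on $[q,p]$.

For $J\ge1$, let $\zeta$ be the fixed point of the decreasing map

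$$\mathcal R^{2J}\mathcal L\mathcal R:[q,p]\to(c,p).$$

Its orbit has period $\ell=2J+2$ and lies alternately below and above $p$. The map $G^\ell$ is decreasing near $\zeta$, so $G^\ell(u)-u$ changes sign there. The number of orbit points outside any given neighbourhood of $p$ is bounded independently of $J$. By (15), condition (16) holds when $J$ is large. ∎

## 3 Algorithm Analysis

In this section, we pass from the map $F$ to the iteration (4) under Assumption 1. The first direction is the fixed point $\xi=0$, which is unstable for $\kappa>2$. We first determine how the directions leave this point. Then we show that suitable step sizes make them follow any admissible orbit.

**Lemma 3.** *Let $\kappa>2$ and $\chi=\tau(\kappa-2)/(2\kappa^{3/2})$. There are $C,z_0>0$ with $Cz_0^2<|\chi|/2$ and $2|\chi|z_0<1$ such that the following holds. If $h=z\beta^{-k}$ and $k\to\infty$, then*

$$\xi_k^\perp\to0,\qquad |u_k-(-1)^k\chi z|\le Cz^3+o(1), \tag{18}$$

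*uniformly for $z$ in compact subsets of $(0,z_0]$.*

**Proof.** From (8), $\|F(\xi)\|\le\beta\|\xi\|$. Hence (9) gives $\|\xi_j\|=O(h\beta^j)=O(z)$ for $j\le k$.

Fix $\gamma$ with $\max\{1,\beta_{n-1}\}<\gamma<\beta$. For small $\xi$ we have $\|F(\xi)^\perp\|\le\gamma\|\xi^\perp\|$. If $z_0$ is small, it follows that $\|\xi_k^\perp\|=O(h\gamma^k)\to0$.

Let $\epsilon_j=O((j+1)h)$ be the last entry of $\xi_{j+1}-F(\xi_j)$. The last entry of $F(\xi)$ is $-\beta u+O(\|\xi\|^3)$. Therefore

$$u_k=(-1)^kz\sum_{j<k}(-\beta)^{-j-1}\frac{\epsilon_j}{h}+O(z^3). \tag{19}$$

For fixed $j$ and $h\to0$, we have $x_j=jhe_1+O(h^2)$. Thus $g(x_{j+1})$ is parallel to $e_1$ up to $O(h^2)$, and

$$e_n^T\bar B_je_1=(j+\tfrac12)h\tau+o(h).$$

By (5), $e_n^T\Phi(e_1;B,-e_1)=-e_n^TBe_1/e_1^TBe_1$. Linearizing $\Phi$, we obtain $\epsilon_j/h\to-\sqrt\kappa\,\tau(j+\frac12)$. By dominated convergence, the sum in (19) tends to

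$$\frac{\sqrt\kappa\,\tau}{\beta}\sum_{j\ge0}\Big(j+\frac12\Big)(-\beta)^{-j}=\frac{\sqrt\kappa\,\tau(\beta-1)}{2(\beta+1)^2}=\chi. \tag{20}$$

Decreasing $z_0$ if necessary completes the proof. ∎

The next proof uses the standard covering argument of topological dynamics (see [16]), with the step size as the free parameter.

**Lemma 4.** *Let $\kappa>\kappa_*$ and let $\zeta$ be admissible. For each sign, there is a limit curve whose right derivative at $t=0$ is $\bar V_\pm$.*

**Proof.** (i) *A box around the periodic point.* The map $F^{2\ell}$ acts on the axis as $\psi=G^{2\ell}$. This is a rational function other than the identity, so its fixed point $\zeta$ is isolated. We claim that, for a short closed interval $I\subset(0,M)$ centred at $\zeta$, one of the following holds:

- (A) $\psi(I)\subset\operatorname{int}I$;
- (B) $\psi$ is increasing on $I$, and $I\subset\operatorname{int}\psi(I)$.

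We also claim that the only two-sided orbit of $\psi$ in $I$ is the constant one.

Both claims are clear if $\psi'(\zeta)\ne1$, since $\psi'(\zeta)\ge0$. If $\psi'(\zeta)=1$, then $\psi$ is locally increasing, and it suffices to see that $\psi(u)-u$ changes sign at $\zeta$. When $(G^\ell)'(\zeta)=1$, this follows from admissibility. When $(G^\ell)'(\zeta)=-1$, it holds because the decreasing map $G^\ell$ commutes with $\psi$.

Put $K=\{\|\xi^\perp\|\le\varepsilon\}\times I$. Choose first $I$ and then $\varepsilon$ small. By (8) and (16), $F^{2\ell}$ reduces $\|\xi^\perp\|$ by a fixed factor on $K$. Hence its only two-sided orbit in $K$ is $(0,\zeta)$.

By (9), there is $T\in(0,T_0]$ with the following properties whenever $\xi_k\in K$ and $(k+2\ell)h\le T$. In both cases, $\|\xi_{k+2\ell}^\perp\|<\varepsilon$. In case (A), $\xi_{k+2\ell}\in K$. In case (B), if $u_k$ is the left or right endpoint of $I$, then $u_{k+2\ell}$ lies to the left or right of $I$, respectively.

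(ii) *Entering the box.* Choose a compact interval $I'\subset(0,M)$ with $I\subset\operatorname{int}I'$. Choose $j$, and then $z_1>0$, such that

$$\mathcal L^j(I')\subset(2|\chi|z_1,\ |\chi|z_0/2).$$

Let $h$ run through $[z_1\beta^{-k},z_0\beta^{-k}]$, with $k$ large. By Lemma 3 and continuity, $(-1)^k\operatorname{sign}(\chi)u_k$ takes every value in $\mathcal L^j(I')$. Also, $\xi_{k+j}=F^j(0,u_k)+o(1)$.

Therefore, for all large $k$ of one parity, the path $h\mapsto\xi_{k+j}$ *crosses* $K$ on some compact subinterval. By this we mean that it stays in $K$ and joins the two faces $u\in\partial I$. For the other parity, it crosses $-K$. We treat $K$; the other case is symmetric.

(iii) *Staying in the box.* In case (A), the directions return to $K$ every $2\ell$ steps. In case (B), if $\xi_i$ crosses $K$ on an interval of step sizes, then $\xi_{i+2\ell}$ crosses $K$ on a subinterval. We can repeat this while the index is at most $T\beta^k/z_0$. In either case, we obtain $h_k\in[z_1\beta^{-k},z_0\beta^{-k}]$ such that

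$$\xi_{k+j+2\ell i}\in K\quad\text{whenever } i\ge0 \text{ and } (k+j+2\ell i)h_k\le Tz_1/z_0. \tag{21}$$

(iv) *The velocity.* Pass to a subsequence along which $x^{h_k}$ converges to a limit curve $x$. The first $k+j$ steps take time $(k+j)h_k\to0$.

Let $\eta>0$. There are $i_0$ and $t_0>0$ such that, among the terms of (21) up to time $t_0$, all but the first and last $i_0$ lie within $\eta$ of $(0,\zeta)$. Otherwise, (9) and compactness would give another two-sided orbit in $K$. Summing the last relation in (9) and letting $k\to\infty$, we obtain

$$x(t)=t\bar V_++O(t(\eta+t)),\qquad 0\le t\le t_0.$$

Since $\eta$ is arbitrary, $\dot x(0)=\bar V_+$. ∎

We can now treat the two sides of the threshold.

**Theorem 1.** *Let Assumption 1 hold with $2<\kappa<\kappa_*$. There are $T>0$ and a $C^1$ vector field $X$ near $x_0$ such that the solution of $\dot x=X(x)$, $x(0)=x_0$, satisfies*

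$$\max_{0\le t\le T}\|x^h(t)-x(t)\|=O(h\log(1/h)).$$

*Moreover, $X(x_0)=-v(\kappa)g(x_0)$. At every nearby point where $g$ is orthogonal to the top eigenvector of $B$, the field is a Levenberg–Marquardt direction:*

$$X=-\frac{\lambda_{\max}(B)+\sigma}{2}\,(B+\sigma I)^{-1}g\quad\text{for some }\sigma>0. \tag{22}$$

**Proof.** Let $F_x$ denote $\Phi_x$ in the coordinates $\xi$. By Lemma 1(ii) and (15), the Jacobian of $F^2$ at $(0,p)$ is diagonal with entries in $[0,1)$. Hence there are a closed ball $K$ centred at $(0,p)$ and $\gamma<1$ with the following property. For all $x$ near $0$, the map $F_x^2$ is a $\gamma$-contraction of $K$ into a fixed smaller concentric ball.

Its fixed point $\xi(x)$ is $C^1$ in $x$ and determines a two-cycle $d^+(x),d^-(x)$ of $\Phi_x$. Put $X=(d^++d^-)/2$. By (11) and Lemma 1(i), $X(0)=v(\kappa)e_1$.

Every small $h$ equals $z\beta^{-k}$ with $z\in[z_0/\beta,z_0]$ and $k=O(\log(1/h))$. By Lemma 3, $\xi_k^\perp=o(1)$ and $|u_k|$ lies in a fixed compact subset of $(0,1)$. The convergence in Lemma 1(ii) is uniform on such a set. Thus the directions enter $K$ after a bounded number of further steps.

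From then on, while the iterates remain near $0$, equation (6) keeps every second direction in $K$. At these indices, $\delta_i=\|\xi_i-\xi(x_i)\|$ satisfies

$$\delta_{i+2}\le\gamma\delta_i+O(h),\qquad x_{i+3}-x_{i+1}=2hX(x_{i+1})+O(h^2+h\delta_i).$$

The initial steps contribute an error $O(h\log(1/h))$. Gronwall's inequality now gives the convergence estimate.

To prove (22), let $S$ be the reflection that reverses the top eigenvector of $B(x)$. If $Sg=g$, then $S$ commutes with $\Phi_x$. For $x$ near $0$, uniqueness of the fixed point in $K$ gives $Sd^-=d^+$. Hence $\alpha>0$ and $\mu$ in (5) are the same for both directions, and

$$d^\mp=-g+(\mu I-\alpha B)d^\pm.$$

Subtracting these equations gives $\mu=\alpha\lambda_{\max}(B)-1$. Adding them gives (22) with $\sigma=(1-\mu)/\alpha$. Finally, $\mu d^+$ is the orthogonal projection of $d^-$ onto $\mathbb Rd^+$. These two directions have equal length and are not parallel. Therefore $|\mu|<1$ and $\sigma>0$. ∎

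**Theorem 2.** *Let Assumption 1 hold with $\kappa>\kappa_*$. There are $\bar D\ge1$, $\delta>0$ and two limit curves with initial velocities*

$$-\bar Dg(x_0)+\delta e_n\qquad\text{and}\qquad-\bar Dg(x_0)-\delta e_n. \tag{23}$$

*Hence $x^h$ has no limit as $h\to0$ on any interval $[0,T]$, and the two limit curves are not reparametrizations of each other.*

*If $\kappa\le6$, there is a nondegenerate interval $Z\subset(0,\infty)$ with the following property. All limit curves obtained from step sizes in $\bigcup_{k\text{ even}}\beta^{-k}Z$ have one of the velocities (23). All those obtained from $\bigcup_{k\text{ odd}}\beta^{-k}Z$ have the other.*

**Proof.** The first assertion follows from Lemmas 2 and 4. For small $t>0$, the two curves lie on opposite sides of the hyperplane through $x_0$ orthogonal to $e_n$.

For $\kappa\le6$, take $\zeta=a$, so that case (A) holds. Let $I''\subset\operatorname{int}I$ be a nondegenerate compact interval. The intervals $\mathcal L^j(I'')$ tend to $0$. The ratio of their right to their left endpoint does not decrease with $j$, because $G(u)/u$ is decreasing. For large $j$, there is therefore a nondegenerate compact interval $Z\subset(0,z_0]$ such that

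$$|\chi|z\pm Cz^3\in\operatorname{int}\mathcal L^j(I'')\quad\text{for all }z\in Z.$$

By Lemma 3, for large $k$ and every $h\in\beta^{-k}Z$, the point $\xi_{k+j}$ lies in $K$ or in $-K$ according to the parity of $k$. Case (A) needs no further selection of $h$. Parts (iii) and (iv) of the proof of Lemma 4 give the result. ∎

Both unions in Theorem 2 have positive lower density at $h=0$. For $\kappa\le6$, the failure is therefore not confined to exceptional step sizes. We next bound the rates of descent of the limit curves.

**Theorem 3.** *Let Assumption 1 hold with $\kappa>2$. Every limit curve satisfies*

$$1\le\liminf_{t\downarrow0}\frac{f(x_0)-f(x(t))}{t\|g(x_0)\|^2}\le\limsup_{t\downarrow0}\frac{f(x_0)-f(x(t))}{t\|g(x_0)\|^2}\le v(\kappa). \tag{24}$$

*The upper bound is attained if $\kappa\ne\kappa_*$. If $n=2$ and $\kappa>5+4\sqrt2$, the initial rates attained by limit curves are dense in $[1,v(\kappa)]$.*

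**Proof.** Put $E=D-1=2Q/N^2\in[0,\beta/2]$. From (8),

$$D^2\|F(\xi)\|^2=\frac{N^2\xi^T\Lambda^2\xi-4Q^2}{N^4}\le\frac\beta2E-E^2.$$

Consequently,

$$\frac{\|F(\xi)\|^2}{1+\|F(\xi)\|^2}\le\Sigma(E):=1-\frac{(1+E)^2}{1+(2+\beta/2)E}.$$

Let $\Psi(s)=s(1-s)$ for $s\le1/2$, and let $\Psi(s)=1/4$ otherwise. Since $Q\le\beta\|\xi\|^2$, we obtain

$$E(F(\xi))\le\Gamma(E(\xi)),\qquad \Gamma=2\beta\,\Psi\circ\Sigma. \tag{25}$$

The function $\Sigma$ is concave, and $\Psi$ is concave and nondecreasing. Thus $\Gamma$ is concave, with $\Gamma(0)=0$ and $\Gamma'(0)=\beta^2>1$. At $\xi=(0,p)$ all the above inequalities are equalities, so $v(\kappa)-1$ is a fixed point of $\Gamma$. Hence $\Gamma(E)<E$ for $E>v(\kappa)-1$.

Let $\bar E\ge0$ be the mean of $E(\xi_k)$ over $kh\le t$. From (9), (25) and Jensen's inequality,

$$\bar E\le\Gamma(\bar E)+O(t+h/t),\qquad \frac{f(0)-f(x^h(t))}{t}=1+\bar E+O(t+h/t).$$

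Letting $h\to0$ and then $t\to0$ proves (24). The upper bound is attained by Theorem 1 if $\kappa<\kappa_*$, and by Lemma 4 with $\zeta=p$ if $\kappa>\kappa_*$.

Finally, let $n=2$ and $\kappa>5+4\sqrt2$. Then $M>1$, so $\mathcal L$ and $\mathcal R$ map $[0,1]$ into itself. We have $a<c$ by part (ii) of the proof of Lemma 2. Thus $p$ is the only fixed point of $\mathcal R^2$, and $\mathcal R^i\to p$ uniformly.

For odd $i$ and $j$, the fixed point of the decreasing map $\mathcal R^i\mathcal L^j$ is admissible, since (16) is empty. If $i,j\to\infty$ and $i/(i+j)\to\omega$, its mean $\bar D$ tends to $\omega v(\kappa)+1-\omega$. Lemma 4 completes the proof. ∎

**Remark 1.** The nonconvergence also occurs with the trusty time-stepping scheme. Apply Algorithm 1 of [10] to $hf$, with $\theta$ and the stopping tolerance multiplied by $h$. Its acceptance ratio is

$$\rho_k=1+\frac{\Delta t_k}{2+\Delta t_k}+O(h).$$

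For small $h$, all steps on the time interval considered are accepted, and $\Delta t_k=\min\{2^k/100,\,1.28\}$. We obtain (4) with steps $h\nu_k$, where $\nu_k=\Delta t_k/(1+\Delta t_k)$ is constant for $k\ge7$.

Apart from a rescaling of time, the only change in the proofs is that $j+\frac12$ in (20) becomes $\nu_0+\dots+\nu_{j-1}+\nu_j/2$. Thus

$$\chi=\frac{\sqrt\kappa\,\tau(\beta-1)}{2\beta(\beta+1)}\sum_{j\ge0}\nu_j(-\beta)^{-j}. \tag{26}$$

Since $\nu_{j+1}<2\nu_j$, this alternating series is positive for $\beta\ge2$. Hence Theorems 1–3 apply whenever $\kappa\ge3$.

**Remark 2.** Standard L-BFGS with one pair [8] uses $(s^Ty/y^Ty)H(s,y)$. Suppose that it takes a constant step $h$ and starts with $d_0=-\gamma_0g(x_0)$, where $0<\gamma_0\ne1/\lambda_n$. Then (26) holds with $\nu_0=\gamma_0\lambda_1$ and $\nu_j=1$ for $j\ge1$, so $\chi\ne0$.

The map $F$ is unchanged, and $V(0,u)$ is multiplied by $(1+u^2)/(1+\kappa u^2)$. This factor decreases in $u$, so Lemma 1(iv) remains true for the rescaled $W$. Therefore the convergence in Theorem 1 and the nonconvergence in Theorem 2 hold for this method too, with different velocities and the same $\kappa_*$.

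## 4 Examples

In this section, we apply the results to Rosenbrock's valley. Then we show that nonconvergence can occur from an open set of starting points.

**Example 1.** Consider

$$f(x)=\tfrac12\big(1-x^{(1)}\big)^2+\tfrac\kappa2\big(x^{(2)}-(x^{(1)})^2\big)^2,\qquad x_0=0.$$

For $\kappa>1$, Assumption 1 holds with $g(0)=-e_1$, $B(0)=\operatorname{diag}(1,\kappa)$ and $\tau=-2\kappa$. The gradient flow has initial velocity $(1,0)$. The case $\kappa=100$ is half of Rosenbrock's function. The entries of Table 1 are evaluated from (3), (12) and (17).

**Table 1.** Short-time behaviour of (4) in Example 1.

| $\kappa$ | Limit as $h\to0$ | Initial velocities of limit curves |
|---|---|---|
| 1.5 | exists | $(1,\,0)$ |
| 4 | exists | $(1.772,\,0)$ |
| 6 | does not exist | include $(2.417,\,\pm0.046)$ and $(2.529,\,0)$ |
| 100 | does not exist | first components are dense in $[1,\,37.79]$ |

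**Example 2.** For $x=(x^{(1)},x^{(2)})\in\mathbb R\times\mathbb R^{n-1}$, consider

$$f(x)=\tfrac12\big(x^{(1)}-1\big)^2+\tfrac\kappa2\|x^{(2)}\|^2+\tfrac{\kappa-1}2\min\{0,x^{(1)}\}^2. \tag{27}$$

This is a quadratic with a quadratic penalty for the bound $x^{(1)}\ge0$. It is strongly convex with a Lipschitz gradient, so it satisfies the assumptions of the convergence theorem in [10].

**Theorem 4.** *Let $f$ be given by (27), with $\kappa_*<\kappa\le6$. There are $\varepsilon_0,T,\delta>0$ such that the following holds whenever*

$$x_0^{(1)}<0,\qquad 0<\|x_0^{(2)}\|<\varepsilon_0\big(1-\kappa x_0^{(1)}\big).$$

*Put $\bar t=\kappa^{-1}\log(1-\kappa x_0^{(1)})$. There are sets $\mathcal H_+$ and $\mathcal H_-$ of step sizes, each of positive density at $0$, such that*

$$\|x^h(\bar t+T)-x^{h'}(\bar t+T)\|\ge\delta\quad\text{for all }h\in\mathcal H_+,\ h'\in\mathcal H_-.$$

**Proof.** The iterates stay in the plane spanned by $e_1$ and $x_0$. We may therefore take $n=2$ and $\varepsilon=x_0^{(2)}/(1-\kappa x_0^{(1)})\in(0,\varepsilon_0)$.

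(i) *The half-plane $x^{(1)}\ge0$.* Here $f$ is a quadratic with Hessian $\operatorname{diag}(1,\kappa)$ and $g(0)=-e_1$. By Lemma 2, there is a closed interval $I$ centred at $a$ such that $G^2(I)\subset\operatorname{int}I$ and $W-W\circ G>0$ on $I$.

Choose $\varepsilon_0$ and $T$ small. Consider an iterate in this half-plane, within $2\varepsilon_0$ of the origin, whose direction has coordinate in $\pm I$. For time $T$, the subsequent iterates stay in the half-plane, because $e_1^Td_k>0$. By (6), every second direction lies in $\pm I$ when $h$ is small. By (11), the mean velocity of $x^{(2)}$ has sign $\mp$ and is bounded away from zero. It therefore suffices to find two sets of step sizes for which the directions reach $I$ and $-I$, respectively, within a bounded number of steps after the iterates enter this half-plane.

(ii) *The crossing.* In $x^{(1)}<0$, we have $g(x)=\kappa x-e_1$ and $H=I$. Thus

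$$x_k-e_1/\kappa=(1-\kappa h)^k(x_0-e_1/\kappa)$$

until the curve crosses $x^{(1)}=0$. The crossing occurs at $\bar x=(0,\varepsilon)$, at time $\bar t+O(h)$.

Let $\omega(h)$ be the fractional part of $-\kappa\bar t/\log(1-\kappa h)$. The fraction of the crossing step that lies in $x^{(1)}<0$ is $\omega(h)+O(h)$. Its mean Hessian is therefore $\operatorname{diag}(1+\beta\omega(h),\kappa)+O(h)$. By (5), the next direction has coordinate $u(\omega(h))+O(h)$, where $u$ is continuous and

$$u(\omega)=-\kappa^{3/2}\varepsilon\Big(2-\frac{\kappa}{1+\beta\omega}\Big)+O(\varepsilon^2).$$

(iii) *The choice of a cycle.* Let $F_{\bar x}$ be the direction map at $\bar x$ for the Hessian $\operatorname{diag}(1,\kappa)$. The Newton direction gives its fixed point $-\sqrt\kappa\,\varepsilon$. For small $\varepsilon$, this point lies strictly between $u(1)$ and $u(0)$.

As $\varepsilon\to0$, we have $F_{\bar x}\to-G$ in $C^1$ on compact sets. Since $G'(0)>4$, there is a fixed interval $J$ centred at $0$ such that, for small $\varepsilon$, $|F_{\bar x}'|\ge2$ on $J$ and $F_{\bar x}(J)\supset J$. Every point of $J$ therefore has a backward orbit converging to the fixed point.

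For some even $j$, the interval $J$ contains $\pm\mathcal L^j(a)$. For small $\varepsilon$, the map $F_{\bar x}^j$ sends these points into the interior of $\pm I$. Consequently, there are nondegenerate compact intervals $\Omega_\pm\subset(0,1)$ such that an iterate of $F_{\bar x}$ maps $u(\Omega_\pm)$ into the interior of $\pm I$.

Let $\mathcal H_\pm$ consist of all sufficiently small $h$ with $\omega(h)\in\Omega_\pm$. These step sizes have the property required in (i). Since

$$-\frac{\kappa\bar t}{\log(1-\kappa h)}=\frac{\bar t}{h}-\frac{\kappa\bar t}{2}+O(h),$$

the set $\mathcal H_\pm$ has density $|\Omega_\pm|>0$ at $0$. ∎

## 5 Conclusion and Future Work

We have shown that reducing the time step need not make Eptctr follow a trajectory. From the floor of a curved valley, the method follows the Newton flow for $\kappa<2$ and an averaged two-cycle flow for $2<\kappa<\kappa_*$. It has no limit trajectory for any $\kappa>\kappa_*$. The threshold is independent of the dimension and of the intermediate eigenvalues. These results are compatible with the convergence theorem of [10], which concerns stationarity and not the path of the iterates.

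Theorems 1–3 are local in time and concern valley points. They do not decide whether the limit exists at $\kappa=2$ or $\kappa=\kappa_*$. Theorem 4 gives an open set of starting points, but it uses a jump in the Hessian. It remains to determine whether the same can happen for an analytic function, and whether storing more curvature pairs raises the threshold or removes it.

## References

1. Z. Artstein and A. Vigodner, *Singularly perturbed ordinary differential equations with dynamic limits*, Proceedings of the Royal Society of Edinburgh A, **126**: 541–569, 1996.
2. A. Asl and M. L. Overton, *Analysis of limited-memory BFGS on a class of nonsmooth convex functions*, IMA Journal of Numerical Analysis, **41**: 1–27, 2021.
3. A. Asl and M. L. Overton, *Memoryless BFGS on a nonsmooth convex function: two new results*, arXiv:2611.10284, 2026.
4. L. Chen and J. Bruna, *Beyond the edge of stability via two-step gradient updates*, arXiv:2206.04172, 2022.
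5. J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter and J. D. Lee, *Understanding optimization in deep learning with central flows*, arXiv:2410.24206, 2024.
6. W. A. Coppel, *The solution of equations by iteration*, Proceedings of the Cambridge Philosophical Society, **51**: 41–43, 1955.
7. A. Itin, *Physics-inspired optimizers beyond the edge of stability: period-two orbits and delayed instability*, arXiv:2610.27321, 2026.
8. D. C. Liu and J. Nocedal, *On the limited memory BFGS method for large scale optimization*, Mathematical Programming, **45**: 503–528, 1989.
9. X.-L. Luo, J.-H. Lv and G. Sun, *Continuation method with the trusty time-stepping scheme for linearly constrained optimization with noisy data*, arXiv:2005.05965, 2020.
10. X.-L. Luo, J.-H. Lv and H. Xiao, *Explicit continuation methods with L-BFGS updating formulas for linearly constrained optimization problems*, arXiv:2101.07055, 2021.
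11. X.-L. Luo and H. Xiao, *The regularization continuation method with an adaptive time step control for linearly constrained optimization problems*, arXiv:2106.01122, 2021.
12. X.-L. Luo, H. Xiao, J.-H. Lv and S. Zhang, *Explicit pseudo-transient continuation and the trust-region updating strategy for unconstrained optimization*, arXiv:2012.14808, 2020.
13. C. Ma, L. Wu and W. E, *A qualitative study of the dynamic behavior for adaptive gradient algorithms*, arXiv:2009.06125, 2020.
14. S. S. Oren and D. G. Luenberger, *Self-scaling variable metric (SSVM) algorithms, Part I*, Management Science, **20**: 845–862, 1974.
15. D. F. Shanno, *Conjugate gradient methods with inexact searches*, Mathematics of Operations Research, **3**: 244–256, 1978.
16. P. Zgliczyński and M. Gidea, *Covering relations for multidimensional dynamical systems*, Journal of Differential Equations, **202**: 32–58, 2004.
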